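# Understanding the Limits of Attention-Free Networks for Approximate Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether depth and nonlinearity can replace dot-product attention. The test task is to rearrange $n$ numbers according to addresses given in the input, which one attention head of constant dimension does to any accuracy.

We prove that attention-free networks of constant depth and width $n^{o(1)}$ per token answer a vanishing fraction of the queries. This holds on random inputs, for arbitrary real weights, dense bidirectional token mixing and piecewise polynomial activations, and already when the numbers are required to $0.01\log_2 n$ bits. With $O(L\log n)$ bits, we determine the critical width at depth $L$ to be $\Theta(n^{1/L})$.

If the computed function has sensitivity $n^{o(1)}$, the failure extends to all hybrids of convolutions, gated recurrences, linear attention and fixed sparse attention. Their squared error is asymptotically no better than that of the zero predictor.

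## 1 Introduction

Many architectures have been proposed to avoid the dot-product (DP) in self-attention. They mix tokens by fixed dense matrices (Tay et al., 2021; Tolstikhin et al., 2021), long convolutions (Poli et al., 2023) or gated recurrences (Gu and Dao, 2023). Experiments identify recall as their main weakness (Arora et al., 2023).

Wang and E (2024) asked whether DP is necessary. They showed that fixed memories do not need it, and that one DP-free attention layer cannot extract a memory whose position depends on the input. That layer is an affine map, so the argument ends as soon as a feed-forward network (FFN) is added.

The usual lower bounds for deeper models exploit an information bottleneck, such as a recurrent state or a causal mask. A dense bidirectional mixing layer has no such bottleneck. Moreover, networks built from these layers contain threshold circuits, for which few lower bounds are known. This leaves three questions:

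> **(i)** *Can a deep DP-free network with unrestricted weights answer even a small fraction of recall queries approximately?*
>
> **(ii)** *How much width is needed at each depth?*
>
> **(iii)** *Does it help to combine different substitutes for attention?*

**Our contributions** are the following.

- **Vanishing accuracy for arbitrary weights.** Consider $L$ layers with $m$ ReLU neurons per token. The fraction of queries answered to within $\epsilon$ is $O(m\max\{n^{-1/(8L)},\epsilon^{1/(17L^2)}\})$ (Thm 3.1). Nothing is assumed about weights, precision, Lipschitz constants, heads or positional encoding. The theorem also covers multiplication gates, threshold gates and finite numerical alphabets.

- **The exact role of depth.** At sufficiently small inverse-polynomial $\epsilon$, width $o(n^{1/L})$ gives accuracy $o(1)$. On the push form of the task, width $O(n^{1/L})$ gives accuracy $0.99$ (Thm 3.2). Every additional layer therefore saves a polynomial factor.

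- **The failure of hybrids.** For arbitrary nonlinearities, including input-dependent recurrences, we show that the relative squared error tends to one, on continuous and on Boolean values (Thm 4.3). This assumes a bound on the sensitivity of the input–output map. For gated convolutions on continuous values, the assumption holds automatically (Cor 4.4).

- **A mechanism.** The Jacobians of these networks form a low-degree polynomial family. Such a family stays far from almost every permutation matrix, even after an arbitrary correction of nearly linear rank (Lemma D.3).

Earlier work and the sources of our tools are discussed in Appendix A.

## 2 Preliminaries

**Basic notations.** Let $[n]=\{1,\dots,n\}$, with $n\ge2$. For a matrix $J$, let $\|J\|_F$ be its Frobenius norm and $\sigma_r(J)$ its $r$-th largest singular value, which is zero if $r$ exceeds its rank. The submatrix with rows $S$ is $J_S$, and the one with rows $S$ and columns $T$ is $J_{S,T}$. Norms of vectors are Euclidean.

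### 2.1 Recall of adaptive memories

Token $j\in[n]$ carries a key $\kappa_j$, a query $\mu_j$ and a value $x_j\in[-1,1]$. The keys and the queries each enumerate $[n]$. Let $\pi(i)$ be the token whose key equals $\mu_i$. The target is
$$y_i=x_{\pi(i)},\qquad\text{that is,}\qquad y=P_\pi x .$$
Throughout, $\pi$ is a uniformly random permutation, independent of $x$.

In the **pull** form, $\kappa_j=j$, so each token names the position that it reads. This is the adaptive memory of Wang and E (2024), without the causal restriction. In the **push** form, $\mu_i=i$, so each token names the destination of its value. Our lower bounds apply to both forms.

**One DP head suffices.** Embed token $j$ as $(x_j,\kappa_j,\kappa_j^2,\mu_j,1,0)$ and use the score
$$\lambda(2\mu_i\kappa_j-\kappa_j^2)=\lambda\mu_i^2-\lambda(\mu_i-\kappa_j)^2 .$$
The softmax average of the values is within $2ne^{-\lambda}$ of $x_{\pi(i)}$.

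### 2.2 Attention-free networks

A **DP-free Transformer** acts on $X\in\mathbb R^{D\times n}$ by $L$ layers of the form
$$X\leftarrow X+\sum_h W^{(l,h)}XA^{(l,h)},\qquad X\leftarrow X+\mathrm{FFN}^{(l)}(X),$$
followed by a linear readout. The $A^{(l,h)}$ are fixed $n\times n$ matrices, such as the softmax of a positional bias. The token-wise FFN has $m$ hidden neurons. The embedding is affine in the values.

Our lower bounds concern a larger class.

**Definition 2.1.** The class $\mathcal N(L,m)$ consists of the maps $F(x,\pi)=z^{(L+1)}\in\mathbb R^n$ given by
$$z^{(l)}=W_{l,0}\,x+\sum_{1\le j<l}W_{l,j}\,h^{(j)}+b_l(\pi),\qquad h^{(l)}_\nu=\varphi_{l,\nu,\pi}\big(z^{(l)}_\nu\big),\quad \nu\in[mn].$$
The $W_{l,j}$ are arbitrary real matrices that do not depend on $\pi$. The biases and the scalar activations may depend on $\pi$ in any way.

Thus all computation on keys and queries is free. The class contains fully connected networks with $mn$ neurons per layer. It contains DP-free Transformers with any number of heads, any $D$ and any mask. Since $4uv=(u+v)^2-(u-v)^2$, it also contains gated convolutions with $m/2$ channels.

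**The Jacobian family.** For $\theta=(\theta^{(1)},\dots,\theta^{(L)})\in\mathbb R^{Lmn}$, define
$$Z_l(\theta)=W_{l,0}+\sum_{1\le j<l}W_{l,j}\,\mathrm{diag}(\theta^{(j)})\,Z_j(\theta),\qquad \Phi(\theta)=Z_{L+1}(\theta). \tag{1}$$
The entries of $\Phi$ are polynomials of degree at most $L$, and $\Phi$ does not depend on $\pi$. When $\theta$ lists the derivatives of the activations, $\Phi(\theta)$ is the Jacobian of $F$ in $x$.

## 3 Networks with arbitrary weights

### 3.1 Problem formulation

**Hypothesis class.** Let $\mathcal N_p(L,m)\subset\mathcal N(L,m)$ consist of the networks whose activations are piecewise polynomial, with at most $p$ intervals and degree at most $p$. Jumps are allowed. The choice $p=2$ covers ReLU, squaring and hard thresholds.

**Accuracy.** We use two models of values at resolution $\epsilon$.

- *Continuous values.* The vector $x$ is uniform on $[-1,1]^n$. Output $i$ is correct if $|F_i(x,\pi)-x_{\pi(i)}|\le\epsilon$.
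- *Discrete values.* The vector $x$ is uniform on $\Sigma^n$, where $\Sigma\subset[-1,1]$ is any set of $1/\epsilon$ numbers. Output $i$ is correct if $F_i(x,\pi)=x_{\pi(i)}$.

In both models, $\mathrm{Acc}_\epsilon(F)$ is the expected fraction of correct outputs.

### 3.2 Theoretical results and insights

**Theorem 3.1 (Vanishing accuracy).** *There is an absolute constant $C$ such that, in both models, every $F\in\mathcal N_p(L,m)$ satisfies*

$$\text{(A)}\qquad \mathrm{Acc}_\epsilon(F)\le 700\,m\,\max\Big\{n^{-1/(8L)},\ p\,\epsilon^{1/(17L^2)}\Big\},$$

$$\text{(B)}\qquad \mathrm{Acc}_\epsilon(F)\le C\Big(\frac{m^L}{n}\Big)^{1/(L+1)}+(22mn)^{L+2}p^{2L^2}\epsilon .$$

**Theorem 3.2 (Matching construction).** *Let $n=w^k$ and $1\le c\le w$, with $w,k,c$ integers. There are DP-free ReLU Transformers with $w$ heads, FFN width $m=8cw$ and $D=O(kcw)$ that use $k$ layers for the push form and $2k$ layers for the pull form. Each of their outputs equals $x_{\pi(i)}$ or $0$, and which case occurs depends only on $\pi$ and $i$. The expected fraction of outputs in the second case is at most $2k/c$.*

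Both proofs are in Appendix B.

**A few bits are already too many.** Fix $L$ and $p$. For $\epsilon=n^{-0.01}$, part (A) shows that accuracy $0.01$ requires $m=n^{\Omega(1/L^2)}$. If $m$ is polylogarithmic, the accuracy tends to zero even for a suitable alphabet of polylogarithmic size. In that case each value has only $O(\log\log n)$ bits.

**The critical width is $\Theta(n^{1/L})$.** Fix $L$ and $p$, and let $\epsilon=n^{-2L-5}$. By part (B), width $o(n^{1/L})$ gives accuracy $o(1)$. By Theorem 3.2 with $c=200L$, width $1600L\,n^{1/L}$ gives accuracy $0.99$ on the push form, for large $L$-th powers $n$. The same conclusion holds for fully connected ReLU networks, whose critical size is $\Theta(n^{1+1/L})$ neurons.

**Heads cannot replace neurons.** Neither the number of heads nor the embedding dimension appears in Theorem 3.1. Positional encodings can improve the linear mixing, but the theorem already allows every linear map.

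**Remark 3.3 (Smooth activations).** GELU, SiLU and $\tanh$ are $2$-Lipschitz. Each is uniformly within $2^{-b}$ of a piecewise polynomial with $p=\mathrm{poly}(b)$: use Taylor polynomials on $O(b)$ short intervals and affine functions on the tails. If the weights are bounded by $2^\beta$ with $\beta\ge0$, this replacement moves each output by at most $2^{-b}(3Lmn2^\beta)^L$. For continuous values, (A) therefore holds with $2\epsilon$ in place of $\epsilon$ on the right and $p=\mathrm{poly}(L,\beta,\log(mn/\epsilon))$.

## 4 Hybrid networks with arbitrary nonlinearities

### 4.1 Problem formulation

**Hypothesis class.** A **hybrid** of depth $L$ and width $W$ acts on $n$ tokens of dimension at most $W$. Its embedding is a fixed linear function of $x$ plus any function of $\pi$. It composes arbitrary fixed linear maps with $L$ sublayers of the following two kinds, with optional residual connections.

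- *Local sublayer.* Each output token is a function of at most $W$ input tokens at fixed positions. Examples are FFNs of any size, gating, layer normalization, and softmax attention with a fixed sparse pattern.
- *Recurrent sublayer.* The tokens $z_i$ are scanned in a fixed order, with states $h_i=f_i(h_{i-1},z_i)\in\mathbb R^W$ and outputs $o_i(h_{i-1},z_i)$. Examples are LSTMs, selective state-space layers and linear attention.

All these functions are arbitrary locally Lipschitz maps and may depend on $\pi$. Different sublayers may scan in different orders. We use only the following property of hybrids.

**Definition 4.1.** A map $F$ has **type $(k,m)$** if each $F(\cdot,\pi)$ is Lipschitz on $[-1,1]^n$ and there is one polynomial map $\Phi:\mathbb R^{kmn}\to\mathbb R^{n\times n}$, of degree at most $k$, whose image contains $D_xF(x,\pi)$ for every $\pi$ and almost every $x$.

**Proposition 4.2.** *A network in $\mathcal N(L,m)$ with locally Lipschitz activations has type $(L,m)$. A hybrid of depth $L$ and width $W$ has type $(2L,\,2W^3\lceil\log_2n\rceil)$.*

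**Error.** The relative squared error is
$$\mathrm{Err}(F)=\frac{\mathbb E\|F(x,\pi)-P_\pi x\|^2}{\mathbb E\|x\|^2}.$$
The zero predictor has error one.

### 4.2 Theoretical results and insights

**Theorem 4.3 (No advantage over the zero predictor).** *Let $F$ have type $(k,m)$, and put $\gamma=(m^k/n)^{1/(k+1)}$.*

*(A) If $x$ is uniform on $[-1,1]^n$ and $\mathbb E\|D_xF\|_F^2\le B^2n$, then $\mathrm{Err}(F)\ge1-70B\gamma^{1/2}$.*

*(B) If $x$ is uniform on $\{\pm1\}^n$ and each $F(\cdot,\pi)$ is $B$-Lipschitz on $[-1,1]^n$, then $\mathrm{Err}(F)\ge1-36B\gamma^{1/4}$.*

The proofs for this section are in Appendix C.

**Only the computed function is constrained.** The target satisfies both hypotheses with $B=1$, and so do the networks of Theorem 3.2. Individual weights may be arbitrarily large, and the dependence on keys and queries may be discontinuous. For constant $B$, the critical width $n^{1/L}$ is again sharp.

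**Combining substitutes does not help.** At constant depth and with $B=n^{o(1)}$, a hybrid needs $W\ge n^{1/(6L)-o(1)}$ to reach error $0.99$. Gates that depend on the input are not enough for recall. Among the layers considered here, only DP attention lets the input choose a connection among all $n$ positions.

For polynomial networks, no hypothesis on sensitivity is needed.

**Corollary 4.4 (Gated convolutions).** *Let $F$ have type $(k,m)$ and be a polynomial of degree at most $\Delta$ in $x$ for each $\pi$. For $x$ uniform on $[-1,1]^n$,*
$$\mathrm{Err}(F)\ge1-140\,\Delta^{5/2}\gamma^{1/2}.$$
*In particular, networks of gated convolutions with arbitrary weights and polylogarithmically many channels need $\Omega(\sqrt{\log n})$ layers to reach error $0.99$.*

## 5 Conclusion and Future Work

At constant depth, removing DP costs a polynomial factor in width, even for approximate recall of a small fraction of the tokens. We determined the order of this factor for the push form and showed that hybrids of bounded sensitivity also pay a polynomial price.

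Our results do not cover Boolean values with unrestricted weights and unrestricted sensitivity. A bound of the same kind in that case would give polynomially superlinear gate lower bounds for threshold circuits of every constant depth, which to our knowledge remain open. Two quantitative gaps also remain. For the pull form and even $L$, the critical width lies between $n^{1/L}$ and $n^{2/L}$. We also do not know whether $L^2$ can be replaced by $L$ in Theorem 3.1(A).

# Appendix

## A Detailed Related Works

**Limits of substitutes for attention.** Sanford et al. (2023), Jelassi et al. (2024) and Arora et al. (2024) bound the state size that recurrent models need for retrieval. These bounds are linear in $n$, and so are stronger than ours where they apply. They do not cover dense bidirectional mixing, for which Theorem 3.2 rules out a linear bound.

For gated convolutions, Arora et al. (2024) prove a depth bound that is doubly logarithmic in the vocabulary size. Their tokens are coded in binary, whereas Corollary 4.4 uses numerical values and allows constant error. Alman and Yu (2025) treat all subquadratic alternatives, assuming a conjecture from fine-grained complexity. Chen et al. (2024) prove unconditional bounds for deep Transformers by using the causal mask and finite precision.

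**Size lower bounds for neural networks.** Vardi et al. (2021) prove bounds of about linear size for explicit Lipschitz targets, and relate larger bounds to threshold circuits. Safran (2026) proves superlinear bounds at constant depth for computing the maximum exactly.

**Switching networks and algebraic complexity.** Pippenger and Yao (1982) proved that networks of depth $L$ that route all permutations along disjoint paths need $\Omega(n^{1+1/L})$ edges. Theorem 3.1(B) retains this exponent when signals can be superposed, cancelled, multiplied and thresholded.

Counting the span of $t$-fold products of matrix entries is due to Shoup and Smolensky (1996). Raz (2010) used such a count to show that explicit families escape the images of low-degree maps. Those results concern exact representation. We develop the count into bounds on correlation and on rigidity, in the sense of Valiant (1977).

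**Other tools.** The layerwise count of activation patterns follows Bartlett et al. (1998). Combining the area formula with Bézout's bound is standard in tame geometry (Yomdin and Comte, 2004). Lemma D.2 is due to Guruswami and Sinop (2012), building on Deshpande et al. (2006). Theorem 3.2 implements classical digit-by-digit routing (Valiant and Brebner, 1981).

## B Proof of Section 3

### B.1 Proof of Theorem 3.1

Put $N=mn$. The proof combines two lemmas from Appendix D. By Lemma D.4, on the correct outputs the Jacobian is usually close to $P_\pi$ up to a matrix of low rank. By Lemma D.3, for most $\pi$ this can happen only on a small set of rows.

Precisely, suppose that $t$ and $r$ satisfy the hypotheses of Lemma D.3 for the map (1), with $k=L$. If $\pi$ is not exceptional in that lemma, and the event of Lemma D.4 with $s=r+1$ does not occur, then fewer than $64t$ outputs are correct. Here we use that deleting rows does not increase singular values. Hence
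$$\mathrm{Acc}_\epsilon(F)\le\frac{64t}{n}+2^{-t}+\left[8\Big(\frac{en}{r+1}\Big)^2\Big(\frac{8eN}{r+1}\Big)^Lp^{2L^2}\epsilon\right]^{r+1}. \tag{2}$$

**Part (A).** Let $K_*=\min\{n^{1/(8L)},\ \epsilon^{-1/(17L^2)}/p\}$. The claim is $\mathrm{Acc}_\epsilon(F)\le700m/K_*$, so assume $K_*>700m$. Choose
$$t=\lceil2eN/K_*\rceil,\qquad K=2eN/t,\qquad r=\lfloor n/K^{2L+3}\rfloor .$$
Since $2eN/K_*\ge1$, we have $K_*/2\le K\le K_*$ and $64t/n\le696m/K_*<1$. In particular, $K\ge128em$.

We check the hypotheses of Lemma D.3(ii). From $n/t\le K$ we get $3r\le t$ and $r^2/t\le n/K^{4L+5}$. Also $K^{3L+5}\le K^{8L}\le n$. Thus $K^{3L+5}(1+r^2/t)\le2n$.

Next, $n/(r+1)\le K^{2L+3}$ and $8eN/(r+1)\le K^{2L+4}$. Since $16e^2\le K$, the bracket in (2) is at most
$$\tfrac12K^{2L^2+8L+7}p^{2L^2}\epsilon\le\tfrac12(Kp)^{17L^2}\epsilon\le\tfrac12 .$$
Finally, $t\ge n/K_*\ge K_*$ and $r+1\ge K\ge K_*/2$. The last two terms of (2) therefore sum to at most $3/K_*$. This proves (A).

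**Part (B).** Take $r=0$ and $t=\lceil500(2eN)^{L/(L+1)}\rceil$. Then $t/n=O((m^L/n)^{1/(L+1)})$, with an absolute constant. If $64t>n$, the claim is trivial. Otherwise Lemma D.3(i) applies. Since $t\ge\sqrt n$, we have $2^{-t}\le t/n$. The bracket in (2) is at most $(22N)^{L+2}p^{2L^2}\epsilon$. ∎

### B.2 Proof of Theorem 3.2

Number positions and addresses by $0,\dots,n-1$, written with $k$ digits in base $w$, most significant first. Let $u[l\to b]$ be $u$ with its $l$-th digit replaced by $b$. The positions that share their first $l$ digits with $u$ form an interval $I_l(u)$ of length $w^{k-l}$. Store the left endpoints of $I_0(u),\dots,I_k(u)$ in the positional embedding.

**Step I. Two primitives.** A head with positional bias in $\{0,-\infty\}$ can copy channels from $u[l\to b]$ to $u$. We always write to unused channels, so the residual connections cause no interference.

For integers $z,\alpha$ and $|v|\le V$, put $g=2V(z-\alpha+\frac12)$. Then
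$$v\,\mathbb I\{z\ge\alpha\}=\mathrm{ReLU}(v+g)-\mathrm{ReLU}(g).$$
Thus four neurons multiply $v$ by the indicator that $z$ lies in a given interval. We use $V=2nw$.

**Step II. The push form.** The color of token $j$ is its first digit modulo $c$. Its packet is $(n+\kappa_j,x_j)$. Each token has one register $(z,v)$ for each color and each stage $0,\dots,k$.

At stage $0$, the register of the token's own color holds its packet. Its other registers hold $(\kappa_j,x_j)$. These contents are affine in the input, with a position-dependent offset.

In layer $l$, the $w$ heads fetch the stage-$(l-1)$ registers of the tokens $u[l\to b]$. For each color, the FFN writes
$$\sum_{b=0}^{w-1}(z_b,v_b)\,\mathbb I\{z_b-n\in I_l(u)\}$$
to the stage-$l$ register. This takes $8cw$ neurons.

A register without a packet has $z<n$, and a register holding a sum of several packets has $z\ge2n$. Both fail every test. A register holding one packet passes exactly one test.

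Until it collides with another packet, the packet of $j$ is therefore found at stage $l$ at the position formed by the first $l$ digits of $\kappa_j$ and the last $k-l$ digits of $j$. After a collision it disappears. No collision occurs at stage $k$, since destinations are distinct. The readout sums the value entries of the stage-$k$ registers, and returns $x_{\pi(u)}$ or $0$.

**Step III. Collisions.** At stage $l$, the packet of $j$ can meet only packets whose origins have the same color and the same last $k-l$ digits. There are at most $\lceil w/c\rceil w^{l-1}$ of these. Each has the same first $l$ destination digits with probability $(w^{k-l}-1)/(n-1)\le w^{-l}$. A union bound over the stages gives loss probability at most $k\lceil w/c\rceil/w\le2k/c$.

**Step IV. The pull form.** Use $k$ layers to send the requests $n+\mu_i$ as above. Let $z_l^\chi(u)$ be the resulting address register of color $\chi$. Put $y_k^\chi(u)=x_u$. In $k$ further layers, for $l=k,\dots,1$, compute
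$$y_{l-1}^\chi(u)=\sum_{b=0}^{w-1}y_l^\chi(u[l\to b])\ \mathbb I\{z_{l-1}^\chi(u)-n\in I_l(u[l\to b])\}.$$
The endpoints of these intervals are fixed shifts of the left endpoint of $I_{l-1}(u)$. At most one term is nonzero, so all replies lie in $[-1,1]$. The output $\sum_\chi y_0^\chi(i)$ equals $x_{\pi(i)}$ if request $i$ never collided, and $0$ otherwise. Step III applies unchanged. ∎

## C Proof of Section 4

### C.1 Proof of Proposition 4.2

Fix $\pi$. By Rademacher's theorem, all intermediate quantities are differentiable in $x$ at almost every $x$. Fix such a point.

Let $u$ and $f(u)$ be two of these quantities, with $f$ locally Lipschitz. If $Du\cdot v=0$, then $f(u(x+hv))-f(u(x))=o(h)$. Hence $\ker Du\subset\ker D(f\circ u)$, and so
$$D(f\circ u)=A\,Du\quad\text{for some matrix }A. \tag{3}$$
Applying (3) to each neuron gives (1) and proves the first claim.

For a local sublayer, (3) gives a block matrix with fixed support and at most $nW^3$ entries. We take these entries as variables.

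For a recurrent sublayer, number the tokens in scanning order. Then (3) gives
$$Dh_i=A_iDh_{i-1}+B_iDz_i,\qquad Do_i=C_iDh_{i-1}+E_iDz_i .$$
The sublayer thus acts on derivatives by a block lower triangular matrix. Its diagonal blocks are $E_i$, and its block $(i,j)$ for $j<i$ is $C_iA_{i-1}\cdots A_{j+1}B_j$.

Place a balanced binary tree on the positions. Suppose $j<i$ are separated at level $\ell$, and let $c$ be the last position in the left subtree there. The block factors as
$$(C_iA_{i-1}\cdots A_{c+1})(A_c\cdots A_{j+1}B_j)=U_{i,\ell}V_{j,\ell},$$
because either of $(i,\ell)$ and $(j,\ell)$ determines $c$. The matrix therefore has degree at most two in the entries of $E_i,U_{i,\ell},V_{j,\ell}$. There are at most $3nW^2\lceil\log_2n\rceil$ such entries.

Under composition, degrees and numbers of variables add. Fixed linear maps and residual connections increase neither. This gives the stated type. ∎

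### C.2 Proof of Theorem 4.3

Put $N=mn$ and $\tau=(2eN)^{k/(k+1)}$. Then $\tau/n\le2e\gamma$. Also $\tau\ge\sqrt{2en}$, which implies $2^{-\tau}\le1/n$.

**Step I. The entries selected by $\pi$.** Suppose $\tau\le n$, and let $t=\lceil\tau\rceil$. By (6) below, the image of $\Phi$ satisfies $d_t^{1/t}\le(2eN/\tau)^k=\tau$.

Let $a_1\ge\dots\ge a_n$ be the sorted numbers $|J_{i,\pi(i)}|$. By Lemma D.1, outside a set of permutations of probability at most $1/n$, every $J$ in the image satisfies
$$a_u\le4\sqrt{\frac{\tau}{nu}}\ \|J\|_F\qquad(t\le u\le n). \tag{4}$$
Call such $\pi$ typical.

**Step II. Part (A).** For typical $\pi$, apply Cauchy–Schwarz to the first $t-1$ entries and (4) to the rest. This gives $\sum_ua_u\le9\sqrt\tau\,\|J\|_F$. For every $\pi$ we have $\sum_ua_u\le\sqrt n\,\|J\|_F$. Taking $J=D_xF$ and using Cauchy–Schwarz again,
$$\mathbb E\sum_i|J_{i,\pi(i)}|\le(9\sqrt\tau+1)B\sqrt n\le10B\sqrt{\tau n}.$$
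If $\tau>n$, the same conclusion follows directly from $\sum_ua_u\le\sqrt n\,\|J\|_F$.

For Lipschitz $g$, integration by parts gives $\int_{-1}^1ug(u)\,du=\frac12\int_{-1}^1(1-u^2)g'(u)\,du$. Hence $\mathbb E\langle F,P_\pi x\rangle\le5B\sqrt{\tau n}$. Since $\mathbb E\|x\|^2=n/3$,
$$\mathrm{Err}(F)\ge1-\frac6n\,\mathbb E\langle F,P_\pi x\rangle\ge1-30B\sqrt{\tau/n}\ge1-70B\gamma^{1/2}.$$

**Step III. Part (B).** Let $G=P_\pi^\top F(\cdot,\pi)$ and $\rho(\pi)=\mathbb E_x\langle x,G(x)\rangle/n$. Pairing inputs that differ in one coordinate shows that $\rho(\pi)\le B$. Put $\eta=\sqrt{\tau/n}$. We claim that $\mathbb E\rho\le11.4B\sqrt\eta$. This is immediate if $\eta>1/2$, so assume $\eta\le1/2$ and fix a typical $\pi$.

The Jacobians now satisfy $a_u\le B$ and $\|J\|_F\le B\sqrt n$. Together with (4), this gives $a_u\le4B\sqrt{\tau/u}$ for all $u$. Thus, almost everywhere and for every $S\subset[n]$,
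$$\sum_{j\in S}|\partial_jG_j|\le8B\sqrt{\tau|S|}. \tag{5}$$

Let $S$ contain each coordinate independently with probability $\eta$. Obtain $z$ from $x$ by resampling the coordinates in $S$ uniformly from $[-1,1]$.

We may assume that (5) holds at $z$ almost surely. To arrange this, replace $G(z)$ by $G((1-\delta)z+\delta\xi)$. By Fubini's theorem, almost every $\xi\in[-1,1]^n$ has the required property. The new map is still $B$-Lipschitz, and we let $\delta\to0$ at the end.

Integrating along coordinate $j$ gives
$$\mathbb E\big[\mathbb I\{j\in S\}\,\partial_jG_j(z)\big]=\frac{\eta}{1-\eta}\,\mathbb E\big[\mathbb I\{j\notin S\}\,x_jG_j(z)\big].$$
Since $\mathbb E\|z-x\|^2=4\eta n/3$, we also have
$$\mathbb E\sum_{j\notin S}x_jG_j(z)\ge(1-\eta)\rho n-Bn\sqrt{4\eta/3}.$$
Combining these with (5) yields $8B\sqrt{\tau\eta n}\ge\eta n(\rho-2.4B\sqrt\eta)$. As $\tau=\eta^2n$, this says $\rho\le10.4B\sqrt\eta$.

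The remaining permutations contribute at most $B/n\le B\sqrt\eta$, which proves the claim. Finally,
$$\mathrm{Err}(F)\ge1-2\,\mathbb E\rho\ge1-22.8B(2e\gamma)^{1/4}\ge1-36B\gamma^{1/4}.\qquad∎$$

### C.3 Proof of Corollary 4.4

We may assume $\mathrm{Err}(F)\le1$, so that $\mathbb E\|F\|^2\le4n/3$. Let $f$ be one coordinate of $F(\cdot,\pi)$, and let $\mathbb E_j$ average over $x_j$. Fact E.3 gives
$$\mathbb E(\partial_jf)^2\le3\Delta^4\,\mathbb E(f-\mathbb E_jf)^2 .$$
Each term in the product Legendre expansion of $f$ involves at most $\Delta$ variables. Hence $\sum_j\mathbb E(f-\mathbb E_jf)^2\le\Delta\,\mathbb Ef^2$. Theorem 4.3(A) therefore applies with $B^2=4\Delta^5$.

With $L$ layers of gated convolutions, $k=L$ and $\Delta=2^L$. Error $0.99$ then forces $m=\Omega(32^{-L}n^{1/(L+1)})$, which gives the depth bound. ∎

## D Key Lemmas about Jacobians

### D.1 Polynomial families and random permutations

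A **$t$-matching** is a set $M$ of $t$ cells of an $n\times n$ matrix that lie in distinct rows and distinct columns. Let $v(J)$ be the vector with coordinates $v_M(J)=\prod_{(i,j)\in M}J_{ij}$. For a set $\mathcal J$ of matrices, define
$$d_t(\mathcal J)=\dim\operatorname{span}\{v(J):J\in\mathcal J\}.$$
This quantity is subadditive under unions.

Suppose $\mathcal J$ is the image of a polynomial map whose variables form groups, with degree at most $k_g$ in the $s_g$ variables of group $g$. Then $v(J)$ lies in the span of the coefficient vectors of a polynomial with degrees at most $k_gt$. Therefore
$$d_t(\mathcal J)\le\prod_g\binom{s_g+k_gt}{k_gt}\le\prod_g\Big[e\Big(1+\frac{s_g}{k_gt}\Big)\Big]^{k_gt}. \tag{6}$$

**Lemma D.1 (Small entries along a random permutation).** *Let $t\in[n]$. With probability at least $1-2^{-t}$ over $\pi$, the following holds for all $J\in\mathcal J$ and all $t\le u\le n$. The $u$-th largest of the numbers $|J_{i,\pi(i)}|$, denoted by $a_u$, satisfies*
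$$a_u^2\le\frac{2e^2\,d_t(\mathcal J)^{1/t}}{nu}\,\|J\|_F^2 .$$

*Proof.* Write $d=d_t(\mathcal J)$. Let $\ell_M$ be the diagonal entries of the orthogonal projection onto the span of the vectors $v(J)$. Then $\sum_M\ell_M=d$. By Cauchy–Schwarz and the multinomial expansion, every $J\in\mathcal J$ satisfies
$$v_M(J)^2\le\ell_M\|v(J)\|^2\le\ell_M\,\frac{\|J\|_F^{2t}}{t!}.$$

We use the estimate $u!/(u-t)!\ge(u!)^{t/u}\ge(u/e)^t$. A fixed $t$-matching lies in the graph of $\pi$ with probability $(n-t)!/n!\le(e/n)^t$. By Markov's inequality, with probability at least $1-2^{-t}$,
$$\sum_{M\subset\pi}\ell_M\le d\,(2e/n)^t .$$
This event does not involve $J$. When it holds,
$$\binom ut a_u^{2t}\le\sum_{M\subset\pi}v_M(J)^2\le d\Big(\frac{2e}n\Big)^t\frac{\|J\|_F^{2t}}{t!}.$$
Now use $\binom ut t!\ge(u/e)^t$ and take $t$-th roots. ∎

### D.2 Corrections of low rank

With unrestricted weights, a Jacobian can have enormous norm, and Lemma D.1 then says nothing. The next lemma removes the large directions by using only a few rows of the matrix itself.

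**Lemma D.2 (Row selection).** *For every matrix $J$ and integer $r\ge0$, there is a set $S$ of at most $2r$ rows such that the orthogonal projection $\Pi_S$ onto $\ker J_S$ satisfies*
$$\|J\Pi_S\|_F^2\le2\sum_{i>r}\sigma_i(J)^2 .$$

*Proof.* If $r=0$, take $S=\emptyset$. If $J$ has rank at most $2r$, take a row basis. Otherwise let $s=2r$ and $g(S)=\det(J_SJ_S^\top)$. Let $e_j$ be the $j$-th elementary symmetric function of the numbers $\sigma_i(J)^2$. Then
$$\sum_{|S|=j}g(S)=e_j,\qquad g(S)\,\|J\Pi_S\|_F^2=\sum_{i\notin S}g(S\cup\{i\}).$$
So the $g$-weighted average of $\|J\Pi_S\|_F^2$ over sets of size $s$ equals $(s+1)e_{s+1}/e_s$.

Every set of $s+1$ indices contains at least $r+1$ indices above $r$. Hence $(r+1)e_{s+1}\le e_s\sum_{i>r}\sigma_i(J)^2$. Since $s+1\le2(r+1)$, the claim follows. ∎

**Lemma D.3 (Rigidity).** *Let $N\ge n$, and let $\Phi:\mathbb R^{kN}\to\mathbb R^{n\times n}$ be a polynomial map of degree at most $k$. Let $t\ge1$ and $r\ge0$ be integers with $64t\le n$ and $3r\le t$, and put $K=2eN/t$. Assume that either*

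*(i) $r=0$ and $t\ge500(2eN)^{k/(k+1)}$, or*

*(ii) $K^{3k+5}(1+r^2/t)\le2n$.*

*Call $\pi$ exceptional if $\sigma_{r+1}\big((\Phi(\theta)-P_\pi)_A\big)\le1/8$ for some $\theta$ and some set $A$ of $64t$ rows. Then $\pi$ is exceptional with probability at most $2^{-t}$.*

*Proof.* **Step I. An enlarged family.** Let $\mathcal J$ consist of all matrices
$$\mathrm{diag}(\alpha)\,\Phi(\theta)\big(I-\Phi(\theta)_S^\top\,G\,\Phi(\theta)_S\big),$$
where $\alpha\in\mathbb R^n$, $|S|\le2r$, and $G$ is any $|S|\times|S|$ matrix. This family does not depend on $\pi$. We claim that
$$d_t(\mathcal J)^{1/t}<n/40000. \tag{7}$$

In case (i), $S$ is empty. Then (6) gives $d_t^{1/t}\le(2en/t)K^k\le2en/500^2$, which implies (7).

In case (ii), there are at most $(en/t)^t\le K^t$ choices of $S$. For each of them, the matrix has degree at most $3k$ in $\theta$, and at most one in each of $\alpha$ and $G$. By (6),
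$$d_t^{1/t}\le K\cdot K^{3k}\cdot K\cdot e(1+4r^2/t)\le8en/K^3 .$$
Since $K\ge128e$, this also implies (7).

**Step II. A matrix of moderate norm.** Let $\pi$ be exceptional, with witnesses $\theta$ and $A$. Write $J=\Phi(\theta)$, $P=P_\pi$ and $a=64t$. The singular value decomposition gives
$$J_A=P_A+Z+R_0,\qquad\sigma_1(Z)\le\tfrac18,\qquad\operatorname{rank}R_0\le r .$$
Thus $\sum_{i>r}\sigma_i(J_A)^2\le\|P_A+Z\|_F^2\le(9/8)^2a$.

By Lemma D.2, there is $S\subset A$ with $|S|\le2r$ such that $Y=J_A\Pi_S$ has $\|Y\|_F\le1.6\sqrt a$. After padding with zero rows, $Y$ belongs to $\mathcal J$: take $\alpha$ to be the indicator of $A$ and $G=(J_SJ_S^\top)^+$.

**Step III. The permutation remains visible.** The difference $Y-J_A$ has rank at most $2r$. Hence $Y=P_A+Z+R_1$, where
$$\operatorname{rank}R_1\le3r\le a/64,\qquad\|R_1\|_F\le2.8\sqrt a .$$
The matrix $P_A$ has orthonormal rows. It follows that $|\langle Z,P_A\rangle|\le a/8$ and
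$$|\langle R_1,P_A\rangle|\le\sqrt{\operatorname{rank}R_1}\,\|R_1\|_F\le0.35a .$$
Therefore $\sum_{i\in A}Y_{i,\pi(i)}\ge a/2$.

The $t$ entries of largest absolute value contribute at most $\sqrt t\,\|Y\|_F\le0.2a$ to this sum. So the $t$-th largest absolute value is at least $1/4$. If $\pi$ satisfied the conclusion of Lemma D.1, then (7) would give
$$\frac1{16}\le\frac{2e^2}{40000\,t}\cdot1.6^2\cdot64t<0.061,$$
which is false. Thus every exceptional $\pi$ lies in the failure event of Lemma D.1. ∎

### D.3 Correct outputs force low rank

Fix $F\in\mathcal N_p(L,m)$ and $\pi$, and put $N=mn$. The **pattern** $\omega(x)$ records which polynomial piece each neuron uses at $x$. Substituting the pieces of a pattern $\omega$ gives a polynomial map $F_\omega$ of degree at most $p^L$.

We have $F(x,\pi)=F_{\omega(x)}(x)$. The matrix $J(x):=DF_{\omega(x)}(x)$ lies in the image of (1). Both statements hold at every $x$, including points of discontinuity. Let $A(x)$ be the set of correct outputs.

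**Lemma D.4.** *In both models of Section 3.1, for every $s\in[n]$,*
$$\Pr_x\Big[\sigma_s\big((J(x)-P_\pi)_{A(x)}\big)>\tfrac18\Big]\le\left[8\Big(\frac{en}s\Big)^2\Big(\frac{8eN}s\Big)^Lp^{2L^2}\epsilon\right]^s .$$

*Proof.* **Step I. Counting on a slice.** Fix $S,T\subset[n]$ of size $s$, and fix the coordinates of $x$ outside $T$.

Given the pattern of the first $l-1$ layers, the pattern of layer $l$ is determined by the signs of at most $Np$ polynomials in $x_T$, each of degree at most $p^{l-1}$. By Fact E.1, the number of patterns on the slice is at most $\prod_{l=1}^L(8eNp^l/s)^s$.

For each pattern, consider the polynomial map $x_T\mapsto(F_\omega(x)-P_\pi x)_S$. By Fact E.2, it takes any value at no more than $p^{Ls}$ points where its Jacobian is nonsingular. The product of these two counts is at most $R^s$, where
$$R=(8eN/s)^Lp^{2L^2}.$$
Write $\delta_{S,T}(x)=\det(J(x)-P_\pi)_{S,T}$.

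**Step II. Discrete values.** The event in the lemma implies that $\delta_{S,T}(x)\ne0$ for some $S\subset A(x)$ and some $T$. For fixed $S$ and $T$, Step I shows that this happens at no more than $R^s$ of the $\epsilon^{-s}$ points in each slice. A union bound over the at most $(en/s)^{2s}$ pairs $(S,T)$ proves the claim.

**Step III. Continuous values.** If $S\subset A(x)$, the map in Step I takes its value in $[-\epsilon,\epsilon]^s$. Apply the area formula to each pattern on each slice. Since the uniform density on a slice is $2^{-s}$,
$$\mathbb E\big[\mathbb I\{S\subset A(x)\}\,|\delta_{S,T}(x)|\big]\le(R\epsilon)^s .$$
By the Cauchy–Binet formula, the $s$-th power of the $s$-th singular value of a matrix is at most the sum of the absolute values of its $s\times s$ minors. Hence
$$\mathbb E\,\sigma_s\big((J(x)-P_\pi)_{A(x)}\big)^s\le(en/s)^{2s}(R\epsilon)^s .$$
Markov's inequality completes the proof. ∎

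## E Some Background

**Fact E.1 (Warren, 1968; Goldberg and Jerrum, 1995).** Let $q\ge s$ and $\Delta\ge1$. A list of $q$ real polynomials of degree at most $\Delta$ in $s$ variables attains at most $(8e\Delta q/s)^s$ sign vectors in $\{-,0,+\}^q$.

**Fact E.2 (Bézout's bound and the area formula).** Let $f:\mathbb R^s\to\mathbb R^s$ be a polynomial map of degree at most $\Delta$. Each $y$ has at most $\Delta^s$ preimages at which $\det Df\ne0$. Consequently, $\int_U|\det Df|\le\Delta^s\,\mathrm{vol}(f(U))$ for every measurable set $U$.

**Fact E.3 (Markov's inequality in $L^2$; see Schwab, 1998).** A univariate polynomial $f$ of degree at most $\Delta$ satisfies $\|f'\|_{L^2[-1,1]}\le\sqrt3\,\Delta^2\|f\|_{L^2[-1,1]}$.
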